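# Sparse Models on Sparse Data: Asynchronous Variance Reduction Below the √(nκ) Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Wu, Xian and Huang proved linear convergence for an asynchronous variance-reduced method with safe screening. With $n$ samples, condition number $\kappa$ and block sparsity $\Delta$, their method contracts the error by $2/3$ using at least of order $n+\kappa^2$ sample gradients, provided the overlap satisfies $\tau\le 1/(10\sqrt\Delta)$. Accelerated methods need $O(n+\sqrt{n\kappa})$, which is optimal for general finite sums. Neither count improves when the solution is sparse. We show that if the solution has $k$ nonzero blocks, then

$$\tilde O\big(n+\sqrt{n\kappa\,(k+\tau)\Delta}\big)$$

sample gradients give the same contraction for every $\tau\le n$. The method needs no knowledge of the support, no margin condition, and no independence between delays and samples. For $\tau\le k\le1/\Delta$, the second term is optimal up to logarithmic factors over the class of approximately sparse problems that our theorem covers.

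**Table 1:** Sample gradients per constant-factor contraction.

| Reference | Sample gradients | Regularizer | Overlap |
|---|---|---|---|
| DDSS [Bao et al., 2022] | $n+\kappa^2$ or more | Yes | $\tau\le 1/(10\sqrt\Delta)$ |
| ProxASAGA [Pedregosa et al., 2017] | $O(n+\kappa)$ | Yes | $\tau\le 1/(10\sqrt\Delta)$ |
| Katyusha [Allen-Zhu, 2017] | $O(n+\sqrt{n\kappa})$ | Yes | Synchronous |
| AS-Acc-SVRG [Zhou et al., 2021] | $O\big(n+\sqrt{n\kappa(1+\tau\sqrt\Delta)}\big)$ | No | $\tau=O(n)$ |
| SAS (this paper) | $\tilde O\big(n+\sqrt{n\kappa(k+\tau)\Delta}\big)$ | Yes | $\tau\le n$ |

## 1 INTRODUCTION

Large learning problems are often sparse in two ways. Each feature occurs in few samples, and the fitted model uses few features. We study

$$\min_{x\in\mathbb R^p}\ \mathcal P(x):=\mathcal F(x)+\lambda\Omega(x),\qquad \mathcal F=\frac1n\sum_{i=1}^n\mathcal F_i,\qquad \Omega(x)=\sum_{j=1}^q\Omega_j(x_j).\tag{1}$$

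Here $x_1,\dots,x_q$ are the blocks of $x$, each $\Omega_j$ is a norm, and $\mathcal F_i$ depends only on a known set $\Psi_i$ of blocks. The main example is $\mathcal F_i(x)=f_i(a_i^\top x)$. Each block belongs to at most $\Delta n$ of the sets $\Psi_i$.

The distributed dynamic safe screening (DDSS) method of Bao et al. [2022] uses both kinds of sparsity to make iterations cheaper. Their Theorem 1 gives the rate $(2/3)^S$ after $S$ outer loops, each with $\Omega(\kappa^2)$ inner iterations. This number is unchanged even if the solution has a single nonzero block. Screening can also start arbitrarily late, since it removes a block only when the error is small compared with that block's margin.

We show that the two kinds of sparsity together reduce the number of iterations from the start. At most a fraction $k\Delta$ of the samples touch the support of the solution, and these samples should be drawn more often. The difficulty is to learn such a distribution during optimization, when the iterates need not be sparse.

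**Contributions.** **First**, we give a support-adaptive sampling (SAS) method that replaces $\kappa$ by $(k+\tau)\Delta\kappa$ in the accelerated finite-sum complexity (Theorem 1). Its arithmetic overhead is polylogarithmic, and its gain over $\sqrt{n\kappa}$ can be nearly a factor $\sqrt n$. **Second**, we bound the time at which screening removes all blocks outside the equicorrelation set (Theorem 2). **Third**, we prove a lower bound of order $\sqrt{nk\Delta\kappa}$ for all randomized algorithms (Theorem 3).

### 1.1 Related Works

**Asynchronous Stochastic Methods.** Table 1 lists the closest guarantees. In these analyses, $\Delta$ controls only the cost of asynchrony, and the target is the sequential rate. Woodworth and Srebro [2016] showed that $n+\sqrt{n\kappa}$ cannot be improved for general finite sums. For small $k\Delta$, our bound lies below this rate even when $\tau=0$.

**Methods That Use Model Sparsity.** Dynamic safe rules [Ndiaye et al., 2017] reduce the dimension as the error decreases. Restarted methods in $\ell_1$ geometry [Agarwal et al., 2012; Juditsky et al., 2023] exploit $k$ but do not adapt their sampling to the support. For scalar blocks, Loginov et al. [2026] and Martínez-Rubio et al. [2026] obtain the rate $\tilde O(1/N^3)$ on the $\ell_1$ ball from $N$ full gradients. Restarting those methods would cost about $n(k\Delta\kappa)^{1/3}$ sample gradients, which exceeds $\sqrt{nk\Delta\kappa}$ unless $k\Delta\kappa\ge n^3$.

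**Origin of the Tools.** The coupling with the snapshot comes from Allen-Zhu [2017] and Zhou et al. [2018]. Carmon et al. [2019; 2020] sample according to the distance from the snapshot and measure variance in local norms. Their work on matrix games is the closest in technique. Resetting a coordinate and doubling its step size once it has earned enough reward is due to Streeter and McMahan [2012]. We also use dual averaging [Xiao, 2010], the treatment of delay as optimism [Flaspohler et al., 2021], and thresholding at restarts [Juditsky et al., 2023]. The lower bound builds on the hidden chains of Woodworth and Srebro [2016].

## 2 PROPOSED METHOD

We describe SAS and then its implementation on the two architectures. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|x\|_{\mathcal G}=\sum_j\|x_j\|$. The smoothness and strong convexity constants are $L$ and $\mu$, and $\kappa=L/\mu$.

### 2.1 Support-Adaptive Sampling

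SAS runs in *stages*. Each stage has $T$ *epochs*, and each epoch has one full gradient and $K$ *rounds*. Given an integer $1\le k\le q$ and $R_0>0$, set

$$\begin{gathered}h=\lceil\log_2(2q/k)\rceil,\qquad \Lambda=40h\ln(3h\kappa),\qquad R_s^2=(2/3)^sR_0^2,\\ K=\Big\lceil\min\Big\{\frac n{\Lambda k+\tau},\ \Lambda\Delta\kappa\Big\}\Big\rceil,\qquad T=\Big\lceil60\sqrt{\Lambda\Delta\kappa/K}\Big\rceil,\qquad \alpha=\frac3T,\qquad\eta=\frac1{44\alpha\Delta L}.\end{gathered}\tag{2}$$

**Safe Screening.** Let $\Omega_j^D$ be the dual norm and $\omega_j=\max_{\|u\|\le1}\Omega_j^D(u)$. Define

$$\hat R(x)=\Delta\kappa\,\Big\|x-\operatorname{prox}_{\lambda\Omega/(\Delta L)}\Big(x-\frac{\nabla\mathcal F(x)}{\Delta L}\Big)\Big\|.$$

At the start of a stage, block $j$ is permanently discarded if

$$\Omega_j^D(\nabla_j\mathcal F(x))+\omega_j\Delta L\,\hat R(x)<\lambda.\tag{3}$$

All later computations involve only the surviving blocks.

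**Dormant and Awake Blocks.** Block $j$ has an anchor $c_j$ and a step multiplier $\nu_j\in\{2^{-h},\dots,\frac12,1\}$. It is *awake* if $\nu_j=1$ and *dormant* otherwise. Dormant blocks have $c_j=0$.

A *phase* of a block is a maximal run of rounds in a stage with the same $\nu_j$. Each phase starts with an accumulator $\theta_j=0$ and an age $a_j=0$. The block's iterate is

$$\zeta_j=\operatorname{prox}_{a_j\eta\lambda\Omega_j}(c_j+\theta_j),\qquad z_j=\begin{cases}\zeta_j&\text{if awake},\\ \nu_j\zeta_j/\max\{1,\|\zeta_j\|/\rho\}&\text{if dormant}.\end{cases}\tag{4}$$

A dormant block therefore stays within distance $\nu_j\rho$ of zero. Its multiplier doubles when it reaches that distance.

**Sampling.** Let $\tilde x$ be the snapshot and $n_j=|\{i:j\in\Psi_i\}|$. Each round draws $m$ independent samples from the distribution $\pi$, where

$$w_j=\max\Big\{\nu_j,\frac{\|z_j-c_j\|}\rho\Big\}+\frac{\|\tilde x_j-c_j\|}\rho,\qquad \pi_i=\frac{\sum_{j\in\Psi_i}w_j}{\sum_jn_jw_j},\qquad m=\tau+\Big\lceil\sum_jw_j\Big\rceil.\tag{5}$$

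The inequality $w_j\ge\nu_j$ controls the variance. The inequality $w_j\ge\|z_j-\tilde x_j\|/\rho$ prevents a rarely drawn sample from making a large update.

**Algorithm 1: SAS.** Set $x^0=0$. For $s=0,\dots,S-1$:

1. Apply (3) at $x^s$. Let $x$ be $x^s$ with the discarded blocks set to zero. Set $\rho=R_s/\sqrt k$ and $\tilde x=x$.
2. Set $(c_j,\nu_j)=(x_j,1)$ if $\|x_j\|>\rho$, and $(c_j,\nu_j)=(0,2^{-h})$ otherwise. Start a phase for every block.
3. Repeat for $T$ epochs:
   - Compute $g=\nabla\mathcal F(\tilde x)$.
   - *Waking.* For each dormant $j$ with $\|\operatorname{prox}_{\eta\lambda\Omega_j}(-\eta g_j)\|>\rho$, set $\nu_j=1$ and start a new phase.
   - For rounds $l=1,\dots,K$:
     - Subtract from each $\theta_j$ the newly delivered updates that were issued in its current phase, multiplied by $\eta$.
     - Set $\theta_j\leftarrow\theta_j-\eta g_j$ and $a_j\leftarrow a_j+1$ for all $j$.
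     - Define $z$ by (4) and $y=\alpha z+(1-\alpha)\tilde x$. With probability $1/l$, set $x^{\rm next}=y$.
     - Draw $m$ samples by (5). For each drawn $i$, issue an *iteration* that computes the update $(\nabla\mathcal F_i(y)-\nabla\mathcal F_i(\tilde x))/(nm\pi_i)$.
     - *Doubling.* For each dormant $j$ with $\|\zeta_j\|\ge\rho$, double $\nu_j$ and start a new phase.
   - Set $\tilde x=x^{\rm next}$.
4. Let $x^{s+1}$ be the average of the $T$ new snapshots.

Operations on untouched dormant blocks are performed lazily (Proposition 1).

### 2.2 SAS on Shared-Memory Architecture

A coordinator maintains the block variables and issues the iterations. Threads add their updates to shared buffers, one for each block and phase, by coordinate-wise atomic writes. The coordinator empties the buffers by atomic exchange, so it may collect only part of an update. It begins the next round once the last iteration of the current round has started, without waiting for outstanding results.

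### 2.3 SAS on Distributed-Memory Architecture

The server is the coordinator. It sends the factor $nm\pi_i$ and the blocks of $y$ in $\Psi_i$ to the worker that stores sample $i$. The worker returns the sparse update. The same analysis covers both architectures.

## 3 THEORETICAL ANALYSIS

We state the results here and prove them in the appendix.

### 3.1 Assumptions, Definitions, and Properties

**Assumption 1 (Strong Convexity).** $\mathcal F$ is $\mu$-strongly convex. We write $x^*$ for the minimizer of (1).

**Assumption 2 (Smoothness).** Each $\mathcal F_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 3 (Bounded Overlap).** Number the iterations in the order in which they start. The update of iteration $u$ is fully delivered before iteration $u+\tau+1$ starts.

These are the assumptions of Bao et al. [2022], who use convexity of $\mathcal F_i$ in their Lemma 2.

**Definition 1 (Block Sparsity).** $\Delta\le1$ is a number such that $n_j\le\Delta n$ for all $j$.

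**Definition 2 (Effective Sparsity).** For $\rho>0$, let $\operatorname{sp}(\rho)=\sum_j\min\{1,\|x_j^*\|/\rho\}$. This is nonincreasing in $\rho$ and never exceeds the number of nonzero blocks of $x^*$.

**Property 1 (Fresh Randomness).** Each random choice uses new random bits. Delays may depend arbitrarily on the past, including on the samples being processed.

**Property 2 (Bounded Lag).** At the start of round $t$, all updates of rounds up to $t-2$ have been delivered. This follows from Assumption 3 because $m\ge\tau+1$.

### 3.2 Theoretical Results

**Theorem 1 (Convergence).** Let Assumptions 1–3 hold, with $\tau\le n$ and $\Lambda k\le n$. Suppose that $\mathcal P(0)-\mathcal P(x^*)\le\mu R_0^2/2$. Suppose also that $x^*$ has at most $k$ nonzero blocks or, more generally, that $\operatorname{sp}(R_S/\sqrt k)\le k$. Then

$$\mathbb E\|x^S-x^*\|^2\le\frac2\mu\,\mathbb E\big[\mathcal P(x^S)-\mathcal P(x^*)\big]\le(2/3)^SR_0^2.$$

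The expected number of sample gradients in each stage, including those in full gradients, is

$$O\Big(n+\Lambda\sqrt{n\kappa\,(k+\tau)\Delta}\Big).\tag{6}$$

**Proposition 1 (Arithmetic Cost).** Let $r=\max_i\sum_{j\in\Psi_i}\dim x_j$. Suppose that a sample gradient costs $O(r)$ operations, and that the proximal map and dual norm of block $j$ cost $O(\dim x_j)$. Then SAS can be implemented with $O(r\log^2(2nq))$ amortized operations per sample gradient.

**Remark 1.** A stage has nearly linear cost whenever $\kappa\le n/((k+\tau)\Delta)$. The earlier bounds in Table 1 require $\kappa=\tilde O(n)$ for this. For example, take $\Delta=O(1/n)$, $\kappa=n^2$, and polylogarithmic $k$ and $\tau$. Then (6) is $\tilde O(n)$, the accelerated bound is $n^{3/2}$, and the DDSS bound is $n^4$. Overlaps $\tau\le k$ change (6) by only a constant factor.

**Remark 2.** One may take $R_0=\|\operatorname{prox}_{\lambda\Omega}(-\nabla\mathcal F(0))\|/\mu$, since the numerator is the least norm of a subgradient of $\mathcal P$ at zero. One such subgradient is $\nabla\mathcal F(0)-\nabla\mathcal F(x^*)$, so $R_0\le\Delta\kappa\|x^*\|$ by Lemma 1(a). Replacing $R_0$ by the initial distance thus costs $O(\log 2\kappa)$ extra stages.

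**Remark 3.** When $k\Delta$ is large, make every block awake with $c=x$. Use $\pi_i=1/n$, $m=\tau+\lceil1/\Delta\rceil$, $\Lambda=40$ and $K=\lceil\min\{n/m,40\Delta\kappa\}\rceil$. Lemma 4(a) still holds because $nm\pi_i\ge1/\Delta$, and there are no dormant phases. The same proof gives the cost $O(n+\sqrt{n\kappa(1+\tau\Delta)})$. If $\Lambda k>n$, then $\Lambda k\Delta>1$, so this variant also satisfies (6).

**Remark 4.** For exactly sparse $x^*$, neither $k$ nor the largest frequency $n_j/n$ on its support needs to be known. Interleave copies of SAS for dyadic guesses of both, and let each copy fix to zero the blocks that are more frequent than its guess. Stop when $\hat R(x^s)^2\le\epsilon$ for the full problem, which certifies the answer by Lemma 2. By Markov's inequality, the correct copy passes with probability at least $9/10$ within $O(\log(2+\kappa R_0^2/\epsilon))$ stages. The overhead is a factor $O(\log 2q\,\log 2n)$, and $\Delta$ in (6) becomes the largest frequency on the support.

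**Theorem 2 (Screening Ability).** Let $\mathcal B^*=\{j:\Omega_j^D(\nabla_j\mathcal F(x^*))=\lambda\}$ and

$$\gamma=\min_{j\notin\mathcal B^*}\big(\lambda-\Omega_j^D(\nabla_j\mathcal F(x^*))\big)/\omega_j.$$

Under the hypotheses of Theorem 1, the probability that any block outside $\mathcal B^*$ survives the test of stage $s$ is at most $(3\Delta^2\kappa LR_0/\gamma)^2(2/3)^s$.

**Theorem 3 (Lower Bound).** There is an absolute constant $c_0>0$ with the following property. Let $\Delta n\ge3$ be an integer, $10^4\le k\le1/\Delta$, and $k\Delta\kappa\ge10^9n$. Consider any randomized algorithm that knows all parameters and the sets $\Psi_i$, and makes at most $c_0\sqrt{nk\Delta\kappa}$ queries $(i,x)\mapsto(\mathcal F_i(x),\nabla\mathcal F_i(x))$.

There is an instance of (1) with Euclidean block norms that satisfies Assumptions 1–2, $\mathcal P(0)-\mathcal P(x^*)\le\mu R_0^2/2$ and $\operatorname{sp}(R_{24}/\sqrt k)\le k$, on which the output $\hat x$ has

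$$\mathbb E\|\hat x-x^*\|^2>(2/3)^{24}R_0^2.$$

**Remark 5.** For $\tau\le k\le 1/\Delta$, the second term of (6) is therefore optimal up to $O(\Lambda)$ under the hypotheses of Theorem 1. The hard instance has high-dimensional blocks, general convex losses and an approximately sparse solution. We do not claim optimality for the narrower classes of exactly sparse solutions or linear models, or for $\tau>k$.

## 4 CONCLUSION

Sparsity of the model and sparsity of the data enter the complexity of (1) through their product. Learning the sampling distribution during optimization replaces $\kappa$ by $k\Delta\kappa$ in the accelerated rate, up to logarithmic factors, and overlaps up to $k$ cost only a constant factor. The results are theoretical. They count operations rather than wall-clock time, and the constants have not been optimized.

## A Appendix

Write $\Gamma(x)=\mathcal P(x)-\mathcal P(x^*)\ge\frac\mu2\|x-x^*\|^2$ and $B(x,y)=\mathcal F(x)-\mathcal F(y)-\langle\nabla\mathcal F(y),x-y\rangle$.

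### A.1 Basic Lemmas

**Lemma 1.**

(a) $\nabla\mathcal F$ is $\Delta L$-Lipschitz. In particular, $\Delta\kappa\ge1$.

(b) With $\delta_i=\nabla\mathcal F_i(y)-\nabla\mathcal F_i(x)$,

$$\sum_j\Big(\frac1n\sum_i\|\delta_{i,j}\|\Big)^2\le\frac\Delta n\sum_i\|\delta_i\|^2\le2\Delta L\,B(x,y).$$

(c) For $b\ge0$, $\|\operatorname{prox}_{b\Omega_j}(\theta)\|=\max_{\|u\|\le1}\{\langle\theta,u\rangle-b\Omega_j(u)\}$.

*Proof.* (a) The function $\mathcal F$ is convex, and $B(x,y)\le\frac L{2n}\sum_i\sum_{j\in\Psi_i}\|x_j-y_j\|^2\le\frac{\Delta L}2\|x-y\|^2$.

(b) The first inequality is Cauchy–Schwarz, since each inner sum has at most $\Delta n$ nonzero terms. The second is the average of the inequalities $\|\delta_i\|^2\le2L(\mathcal F_i(x)-\mathcal F_i(y)-\langle\nabla\mathcal F_i(y),x-y\rangle)$ [Nesterov, 2004, Theorem 2.1.5].

(c) Let $\zeta$ be the proximal point, so that $\theta-\zeta\in b\,\partial\Omega_j(\zeta)$. Then $\langle\theta-\zeta,u\rangle\le b\Omega_j(u)$ for all $u$, with equality for nonnegative multiples of $\zeta$. ∎

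**Lemma 2.** We have $\|x-x^*\|\le\hat R(x)\le2\Delta\kappa\|x-x^*\|$. Every block satisfying (3) has $x_j^*=0$. Setting these blocks of $x$ to zero increases neither $\mathcal P(x)$ nor $\|x-x^*\|_{\mathcal G}$.

*Proof.* The proximal gradient map with step $1/(\Delta L)$ fixes $x^*$ and is $(1-1/(\Delta\kappa))$-Lipschitz. The triangle inequality gives the bounds on $\hat R$. By Lemma 1(a), (3) then implies $\Omega_j^D(\nabla_j\mathcal F(x^*))<\lambda$, and hence $x_j^*=0$.

For such a block, $\|x_j\|\le\hat R(x)$, so $\|x_j\|^2\le\Omega_j^D(x_j)\Omega_j(x_j)\le\omega_j\hat R(x)\Omega_j(x_j)$. Zeroing these blocks changes $\mathcal P$ by at most the sum of the terms

$$\big(\Omega_j^D(\nabla_j\mathcal F(x))-\lambda\big)\Omega_j(x_j)+\tfrac{\Delta L}2\|x_j\|^2,$$

and each term is nonpositive by (3). The claim about $\|x-x^*\|_{\mathcal G}$ follows from $x_j^*=0$. ∎

The problem restricted to the surviving blocks thus has the same minimizer and satisfies the same assumptions. The remaining lemmas concern one stage, with $x$, $c$ and $\rho$ as in steps 1–2. Put

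$$v=x^*-c,\qquad U=2\big(k\rho^2+\|x-x^*\|^2\big),$$

and let $\nu_j^0$ be the multiplier assigned in step 2.

**Lemma 3.** If $\operatorname{sp}(\rho)\le k$, then $\|v\|^2\le U$, $\rho\|v\|_{\mathcal G}\le U$, and $\sum_j\nu_j^0\le k+U/\rho^2$.

*Proof.* Let $\sigma_j=\min\{1,\|x_j^*\|/\rho\}$ and $U_j=2(\rho^2\sigma_j+\|x_j-x_j^*\|^2)$, so that $\sum_jU_j\le U$. There are three cases.

- If $\|x_j\|>\rho$, then $\rho\le\rho\sigma_j+\|x_j-x_j^*\|$. Hence $\rho^2\le U_j$. Also $\|v_j\|^2=\|x_j-x_j^*\|^2\le U_j$.
- If $\|x_j\|\le\rho$ and $\|x_j^*\|\le\rho$, then $\|v_j\|^2\le\rho\|v_j\|=\rho^2\sigma_j$.
- If $\|x_j\|\le\rho<\|x_j^*\|$, then $\rho\|v_j\|\le\|v_j\|^2\le(\rho+\|x_j-x_j^*\|)^2\le U_j$.

In all cases $\max\{\rho\|v_j\|,\|v_j\|^2\}\le U_j$. The first case shows that at most $U/\rho^2$ blocks start awake. The other multipliers sum to at most $q2^{-h}\le k$. ∎

Number the rounds of the stage $t=1,\dots,TK$, and use the subscript $t$ for the values in force in round $t$. Let $\mathbb E_t$ condition on everything before the draws of that round. By induction on the rounds, all variables below are bounded.

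Let $d_t$ be the sum of the updates issued in round $t$, and let $D_{t,j}$ be the sum of the norms of their $j$th blocks. Put $\bar D_{t,j}=\mathbb E_tD_{t,j}$ and $B_t=B(\tilde x_t,y_t)$. For $t\le0$, set $D_{t,j}=\bar D_{t,j}=0$.

**Lemma 4.**

(a) We have $\mathbb E_t[g_t+d_t]=\nabla\mathcal F(y_t)$, and

$$\sum_j\bar D_{t,j}^2\le2\Delta LB_t,\qquad \mathbb E_t\sum_j\nu_{t,j}D_{t,j}^2\le4\Delta LB_t.$$

(b) Let $X_j=\frac\eta\rho\max_t(D_{t,j}-2\bar D_{t,j})_+$. Conditionally on the start of the stage, $\mathbb EX_j\le\ln(1+TK)$.

*Proof.* Drop the index $t$ and let $\delta_i=\nabla\mathcal F_i(y)-\nabla\mathcal F_i(\tilde x)$. Since $\sum_jn_jw_j\le\Delta nm$,

$$nm\pi_i\ge\frac1\Delta\sum_{j\in\Psi_i}w_j.\tag{7}$$

A sample with $\pi_i=0$ has no surviving block and can be ignored.

(a) Unbiasedness follows from the scaling of the updates. Also $\bar D_j=\frac1n\sum_i\|\delta_{i,j}\|$, so Lemma 1(b) gives the first inequality. By independence of the draws, (7) and $w_j\ge\nu_j$,

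$$\nu_j\mathbb E_tD_j^2\le\bar D_j^2+\frac1n\sum_i\frac{\nu_j\|\delta_{i,j}\|^2}{nm\pi_i}\le\bar D_j^2+\frac\Delta n\sum_i\|\delta_{i,j}\|^2.$$

Sum over $j$ and apply Lemma 1(b) again.

(b) Since $y-\tilde x=\alpha(z-\tilde x)$, we have $\|\delta_i\|\le\alpha L\rho\sum_{j\in\Psi_i}w_j$. By (7), every update has norm at most $\alpha\Delta L\rho\le\rho/\eta$. Thus $\eta D_j/\rho$ is a sum of conditionally independent variables in $[0,1]$.

Any such variable $Y$ satisfies $\mathbb Ee^Y\le1+2\mathbb EY\le e^{2\mathbb EY}$. Therefore $\mathbb E_t\exp(\eta(D_j-2\bar D_j)/\rho)\le1$. Summing over the rounds gives $\mathbb Ee^{X_j}\le1+TK$, and Jensen's inequality completes the proof. ∎

Define $\ell_{t,j}(u)=\langle g_{t,j}+d_{t,j},u\rangle+\lambda\Omega_j(u)$ and $\ell_t(z)=\sum_j\ell_{t,j}(z_j)$.

**Lemma 5.** Let $I=\{t_0,\dots,t_1\}$ be an initial segment of a phase of block $j$, with multiplier $\nu$. Omit the index $j$. Let $\mathcal X$ be the whole space if the block is awake, and the ball $\{\|u\|\le\nu\rho\}$ if it is dormant. For every $u\in\mathcal X$,

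$$\sum_{t\in I}\big(\ell_t(z_t)-\ell_t(u)\big)\le\frac{\|u-c\|^2-\|z_{t_0}-c\|^2}{2\eta\nu}-\frac{\|u-z_{t_1}\|^2}{4\eta\nu}+4\eta\nu\sum_{t\in I}D_t^2.\tag{8}$$

If the block is dormant, then also

$$-\sum_{t\in I}\ell_t(x^*)\le\|x^*\|\Big(\frac{2\rho}\eta+D_{t_1-2}+D_{t_1-1}+D_{t_1}\Big).\tag{9}$$

*Proof.* Write

$$\theta_t=-\eta\Big(\sum_{t'=t_0}^t(g_{t'}+d_{t'})-\varepsilon_t\Big),$$

where $\varepsilon_t$ is the part of the updates not yet collected. By Property 2, $\|\varepsilon_{t_0}\|\le D_{t_0}$ and $\|\varepsilon_t\|\le D_{t-1}+D_t$, even with partial writes. Hence $\sum_I\|\varepsilon_t\|^2\le4\sum_ID_t^2$.

Let $\chi_t(u)=\|u-c\|^2/(2\eta\nu)+\sum_{t'=t_0}^t\ell_{t'}(u)$. We claim that $z_t$ minimizes $\chi_t-\langle\varepsilon_t,\cdot\rangle$ over $\mathcal X$. For an awake block this is the definition (4). For a dormant block, $z_t$ is a positive multiple of $\zeta_t$, so $\partial\Omega(z_t)=\partial\Omega(\zeta_t)$. It follows that $(z_t/\nu-\zeta_t)/\eta$ is a subgradient of $\chi_t-\langle\varepsilon_t,\cdot\rangle$ at $z_t$. This vector is zero if $\|\zeta_t\|\le\rho$. Otherwise it is a negative multiple of the boundary point $z_t$. The claim follows in both cases.

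Strong convexity and Young's inequality now give, for $u\in\mathcal X$,

$$\chi_t(u)\ge\chi_t(z_t)+\frac{\|u-z_t\|^2}{4\eta\nu}-\eta\nu\|\varepsilon_t\|^2.$$

Apply this at the point $z_{t+1}$ for $t<t_1$, and at the given $u$ for $t=t_1$. Adding the results and using $\chi_{t+1}=\chi_t+\ell_{t+1}$ proves (8).

For (9), suppose first that $t_1>t_0$. Round $t_1-1$ caused no doubling, so $\|\zeta_{t_1-1}\|<\rho$. By Lemma 1(c),

$$-\sum_{t=t_0}^{t_1-1}\ell_t(x^*)\le\big(\rho/\eta+\|\varepsilon_{t_1-1}\|\big)\|x^*\|.$$

If $t_1=t_0$, this sum is empty. The block was not woken in the epoch containing $t_1$, so Lemma 1(c) also gives $-\ell_{t_1}(x^*)\le(\rho/\eta+D_{t_1})\|x^*\|$. Adding the two bounds proves (9). ∎

The next lemma shows that each increase of a multiplier is paid for by negative regret. This is what keeps the rounds short.

**Lemma 6.** Suppose $\operatorname{sp}(\rho)\le k$. For $1\le N\le TK$, let

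$$\Phi_N=\rho^2\sum_j(\nu_{N,j}-\nu_j^0)+\sum_{j:\,\nu_{N,j}=1}\|z_{N,j}-x_j^*\|^2.$$

Then

$$\mathbb E\sum_{t\le N}\big(\ell_t(z_t)-\ell_t(x^*)\big)+\frac{\mathbb E\Phi_N}{4\eta}\le\frac{\Lambda\,\mathbb EU}\eta+22\eta\Delta L\sum_{t\le N}\mathbb EB_t.$$

*Proof.* For each block, split the rounds $1,\dots,N$ into phases. Apply (8) with $u=x_j^*$ to the awake phase, if there is one. To each dormant phase, apply (8) with $u=0$ and add (9).

A phase that ends with a doubling has $\|z_{t_1,j}\|=\nu\rho$. It contributes $-\nu\rho^2/(4\eta)$ while raising the multiplier by $\nu$. A phase that begins with a waking has $\|z_{t_0,j}-c_j\|>\rho$. Its initial term contributes at most $-\rho^2/(2\eta)$, while the multiplier rises by less than one. Together with the final terms of the awake phases, these contributions total at most $-\Phi_N/(4\eta)$.

In a dormant phase, $x_j^*=v_j$. Use $D_{t,j}\le2\bar D_{t,j}+\rho X_j/\eta$ and $2\bar D_{t,j}\|v_j\|\le\eta\bar D_{t,j}^2+\|v_j\|^2/\eta$. The right side of (9) is then at most

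$$\frac{(2+3X_j)\rho\|v_j\|+3\|v_j\|^2}\eta+\eta\sum_{t=t_1-2}^{t_1}\bar D_{t,j}^2.$$

Each block has at most $h$ dormant phases, and each round occurs in at most three of these sums. By Lemmas 3 and 4, the left side of the claimed inequality is at most

$$\Big(\frac12+h\big(5+3\ln(1+TK)\big)\Big)\frac{\mathbb EU}\eta+(16+6)\,\eta\Delta L\sum_{t\le N}\mathbb EB_t.$$

It remains to bound the first coefficient. Since $\Lambda\Delta\kappa\ge40$, the choices (2) give

$$T\ge60,\qquad3600\,\Lambda\Delta\kappa\le KT^2\le3900\,\Lambda\Delta\kappa.\tag{10}$$

Put $b=\ln(3h\kappa)\ge1$. Then $1+TK\le1+65\Lambda\kappa\le2601h\kappa b$, so $\ln(1+TK)\le8b$. The coefficient is therefore at most $30hb\le\Lambda$. ∎

### A.2 Proof of Theorem 1

**Contraction.** We show by induction that $\mathbb E\Gamma(x^s)\le\mu R_s^2/2$. This holds for $s=0$. Assume it for some $s<S$, and write $R=R_s$. By monotonicity, $\operatorname{sp}(\rho)\le k$. By Lemma 2, $\mathbb E\Gamma(x)\le\mu R^2/2$, so $\mathbb EU\le4R^2$.

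In every round,

$$\mathcal F(y_t)=\mathcal F(\tilde x_t)+\langle\nabla\mathcal F(y_t),y_t-\tilde x_t\rangle-B_t,\qquad \mathcal F(y_t)\le\mathcal F(x^*)+\langle\nabla\mathcal F(y_t),y_t-x^*\rangle.$$

Combine these with weights $1-\alpha$ and $\alpha$. Convexity of $\Omega$ and Lemma 4(a) give

$$\Gamma(y_t)\le(1-\alpha)\Gamma(\tilde x_t)+\alpha\,\mathbb E_t\big[\ell_t(z_t)-\ell_t(x^*)\big]-(1-\alpha)B_t.$$

Since $22\alpha\eta\Delta L=\frac12\le1-\alpha$, Lemma 6 yields

$$\sum_{t\le N}\mathbb E\big[\Gamma(y_t)-(1-\alpha)\Gamma(\tilde x_t)\big]+\frac\alpha{4\eta}\mathbb E\Phi_N\le\frac{4\alpha\Lambda R^2}\eta.\tag{11}$$

Let $\tilde x^{(u)}$ be the snapshot produced by epoch $u$, with $\tilde x^{(0)}=x$, and let $G_u=\mathbb E\Gamma(\tilde x^{(u)})$. The $l$th point $y$ of an epoch becomes the new snapshot with probability $\frac1l\prod_{l'=l+1}^K(1-1/l')=1/K$. This event depends only on coins tossed after that point is formed. Hence $G_u$ is the average of $\mathbb E\Gamma(y_t)$ over epoch $u$.

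Taking $N=TK$ in (11) gives $\alpha\sum_{u=1}^TG_u\le G_0+4\alpha\Lambda R^2/(\eta K)$. By convexity and (10),

$$\mathbb E\Gamma(x^{s+1})\le\frac{G_0}3+\frac{528\,\Lambda\Delta LR^2}{KT^2}\le\frac{\mu R^2}3=\frac{\mu R_{s+1}^2}2.$$

This completes the induction.

**Size of a round.** If round $N$ lies in epoch $u$, the sum in (11) is at least

$$K\Big(\sum_{u'=1}^{u-1}G_{u'}-(1-\alpha)\sum_{u'=0}^{u-1}G_{u'}\Big)\ge-KG_0.$$

Therefore

$$\mathbb E\Phi_N\le16\Lambda R^2+\frac{KT^2}{198\Delta\kappa}R^2\le36\Lambda R^2.$$

Let $W_N=\sum_j\max\{\nu_{N,j},\|z_{N,j}-c_j\|/\rho\}$. A dormant block contributes $\nu_{N,j}$ to this sum. An awake block contributes at most $2+\|z_{N,j}-x_j^*\|^2/\rho^2+\|v_j\|/\rho$. By Lemma 3 and $R^2=k\rho^2$,

$$\mathbb EW_N\le2k+\frac{3\,\mathbb EU+2\,\mathbb E\Phi_N}{\rho^2}\le73\Lambda k.$$

For the remaining part of the weights, let $V_u=\mathbb E\|\tilde x^{(u)}-c\|_{\mathcal G}/\rho$ and $Y_s=\sqrt k\,\mathbb E\|x^s-x^*\|_{\mathcal G}/R_s$. Lemmas 2 and 3 give $V_0\le Y_s+4k$. The definition of $y$ gives $V_u\le(1-\alpha)V_{u-1}+73\alpha\Lambda k$, so

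$$V_u\le(1-\alpha)^uV_0+73\Lambda k.$$

Since $\frac1T\sum_{u=1}^T(1-\alpha)^u\le\frac13$,

$$Y_{s+1}\le\sqrt{3/2}\,\Big(\frac{Y_s+4k}3+73\Lambda k+4k\Big)\le\frac{Y_s}2+100\Lambda k.$$

Also $Y_0\le\operatorname{sp}(R_0/\sqrt k)+k\|x^*\|^2/R_0^2\le2k$. Thus $Y_s\le200\Lambda k$ in every stage, and every round has $\mathbb Em_t=O(\Lambda k+\tau)$.

**Total cost.** We have $K(\Lambda k+\tau)\le n+\Lambda k+\tau\le3n$. An epoch therefore uses $O(n)$ sample gradients in expectation, and a stage uses $O(nT)$. By (2),

$$T=O\Big(1+\sqrt{\Lambda\Delta\kappa(\Lambda k+\tau)/n}\Big),$$

which proves (6). ∎

### A.3 Proof of Proposition 1

Awake blocks are updated in every round. There are at most $\sum_jw_j\le m$ of them, and each costs $O(r)$.

For a dormant block, store the state at its last modification. Within an epoch and between deliveries, $\theta_j$ and $a_j$ are affine in the round number. Hence $z_j$ can be computed on demand with one proximal evaluation.

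By Lemma 1(c), $\|\zeta_j\|$ is then convex in the round number. If it is currently below $\rho$, bisection finds the first round in which it reaches $\rho$ with $O(\log2K)$ evaluations. Put the block in a list for that round. Recompute this entry after each delivery to the block, after each doubling, and at each new epoch. Each block doubles at most $h$ times in a stage.

To sample from $\pi$, draw $j$ with probability proportional to $n_jw_j$ from a binary sum tree. Then draw uniformly among the samples that contain $j$. Within an epoch, $w_j$ changes only when $j$ is awake or doubles, and each change costs $O(\log2q)$.

Finally, $x^{\rm next}$ is written $O(\log2K)$ times per epoch in expectation, at cost $O(p)$ each time. The claim follows from $p\le nr$ and $K\le n$. ∎

### A.4 Proof of Theorem 2

For $j\notin\mathcal B^*$, Lemmas 1(a) and 2 bound the left side of (3) at $x^s$ by

$$\lambda-\omega_j\gamma+\omega_j\Delta L(1+2\Delta\kappa)\|x^s-x^*\|.$$

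Since $\Delta\kappa\ge1$, all these blocks are discarded when $\|x^s-x^*\|<\gamma/(3\Delta^2\kappa L)$. Theorem 1 and Markov's inequality give the result. ∎

### A.5 Proof of Theorem 3

**The instance.** In this proof, redefine $T$ and $q$ by setting

$$k_0=\lfloor k/10^4\rfloor,\qquad n'=\Big\lfloor\frac{\Delta n-1}2\Big\rfloor,\qquad q=\Big\lfloor\frac{n-1}{2n'}\Big\rfloor,\qquad T=\Big\lfloor\frac1{100}\sqrt{\frac{k_0\Delta\kappa}n}\Big\rfloor,\qquad\beta=\frac{k_0}{24qT}.$$

Then $T\ge1$, $n'\ge\Delta n/4$, $k\le q\le2/\Delta$ and $qn'\ge n/6$.

Each of the $q$ blocks consists of one known coordinate and $2T$ groups of $M$ coordinates, where $M$ will be taken large. Choose one hidden coordinate uniformly from each group. Write $\xi_0^j$ for the known coordinate of $x_j$, and $\xi_1^j,\dots,\xi_{2T}^j$ for the hidden ones. Choose a uniformly random set of $k_0$ *true* blocks, and call the others *decoys*.

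For $1\le u\le2T$, link $u$ of block $j$ is the constraint $\xi_{u-1}^j-\xi_u^j\le\beta$. Link $2T+1$ is the constraint $\xi_{2T}^j\le\beta$ in a decoy, and imposes nothing in a true block.

Each block owns two disjoint sets of $n'$ components. Assign each odd link to a uniformly random component in the first set, and each even link to one in the second set. All random choices are independent.

For a component $i$ owned by block $j$, let $C_i$ be the set of $x_j$ that satisfy its links and $\|x_j\|\le2\sqrt T$. Define

$$\mathcal F_i(x)=\frac L4\operatorname{dist}^2(x_j,C_i)+\frac{\mu n}{4n'}\|x_j\|^2.$$

One further component equals $\frac{48n\mu T}{k_0}\big(k_0-\sum_j\xi_0^j\big)^2$, and any remaining components are zero. Set $\lambda=\mu\sqrt T/2$.

Each block occurs in $2n'+1\le\Delta n$ components, and $\mathcal F$ is $\mu$-strongly convex. The two kinds of nonzero components have smoothness constants at most $L/2+2\mu/\Delta\le L$ and $192n\mu T/(k_0\Delta)\le L$. Since $\mathcal P\ge0$ and $\mathcal P(0)=48\mu k_0T$, we may take $R_0^2=96k_0T$.

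**The minimizer.** Set $\xi_0^j=\dots=\xi_{2T}^j=1$ in the true blocks, and set every other coordinate to zero. This point shows that $\mathcal P(x^*)\le3\mu k_0T$. All terms of $\mathcal P$ are nonnegative, so at $x^*$,

$$\|x^*\|^2\le6k_0T,\qquad\|x^*\|_{\mathcal G}\le6k_0\sqrt T,\qquad\sum_j\xi_0^j\ge\tfrac34k_0.$$

The second bound and $k\ge10^4k_0$ give $\|x^*\|_{\mathcal G}\le\sqrt kR_{24}$. Hence $\operatorname{sp}(R_{24}/\sqrt k)\le k$.

The links of a single component involve disjoint coordinates. Thus $\operatorname{dist}^2(x_j,C_i)$ is at least half the sum of their squared violations. At $x^*$, all squared violations therefore sum to at most $24nk_0T/\kappa$. There are at most $3qT$ links, so by Cauchy–Schwarz the violations sum to at most $k_0/8$. The slacks $\beta$ also sum to at most $k_0/8$.

Telescoping all links in the decoys and the first $u$ links in the true blocks gives

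$$\sum_{j\text{ true}}\xi_u^j\ge k_0/2\qquad(1\le u\le2T).\tag{12}$$

**The queries.** It suffices to consider a deterministic algorithm on this random instance, making $N\le nT/10^5$ queries.

Define an ideal oracle that keeps a level $b_j$ for each block, initially zero. On a query to a component owned by $j$, it increases $b_j$ by one if that component holds link $b_j+1$. It then answers as though only the links numbered at most $b_j$ existed.

By the parity assignment, any omitted link of the queried component has number at least $b_j+2$. It therefore involves only hidden coordinates whose positions are independent of the ideal history. The projection used in the ideal answer has norm at most $2\sqrt T$, so at most $16T/\beta^2$ of its entries exceed $\beta/2$ in absolute value. Except with probability at most $16T/(\beta^2M)$, this projection satisfies the omitted links, and the ideal answer equals the true one. The two executions thus agree with probability tending to one as $M\to\infty$.

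Consider the ideal execution. While fewer than $n'/2$ eligible components have been tried for a link, a query finds it with conditional probability at most $2/n'$. Every other discovery follows at least $n'/2$ failed queries for that link. The expected total number of level increases is therefore at most $4N/n'$.

Call a block *explored* once its level reaches $T$. By Markov's inequality, more than $q/800$ blocks are explored with probability at most $3200N/(qn'T)<0.2$.

Whether a block is true does not affect the answers before that block is explored. List the blocks in order of exploration, followed by the unexplored blocks in index order. The true blocks then occupy a uniformly random set of positions. The first $\lfloor q/800\rfloor$ positions contain more than $k_0/96$ of them with probability at most $0.12$. Hence, with probability at least $2/3$, at most $k_0/96$ true blocks are explored.

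**The error.** Call the coordinates $\xi_u^j$ with $j$ true and $u>T$ *deep*. There are $k_0T$ of them, and by (12) their values at $x^*$ sum to at least $k_0T/2$. On the event just described, Cauchy–Schwarz shows that those in explored blocks contribute at most $\sqrt{k_0T/96}\,\|x^*\|\le k_0T/4$.

We may project $\hat x$ onto the ball of radius $\sqrt{6k_0T}$, since this does not increase its error. It then has at most $384k_0T$ entries above $1/8$. The positions of the deep coordinates in unexplored blocks are independent of the ideal history. With probability tending to one as $M\to\infty$, the entries of $\hat x$ at all these positions are at most $1/8$.

For large $M$, all the above events hold together with probability at least $1/2$. In that case, the entries of $x^*-\hat x$ on at most $k_0T$ coordinates sum to at least $k_0T/8$, so $\|\hat x-x^*\|^2\ge k_0T/64$. Therefore

$$\mathbb E\|\hat x-x^*\|^2\ge\frac{R_0^2}{12288}>(2/3)^{24}R_0^2.$$

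Averaging over the instances gives a fixed instance with this property for any randomized algorithm. Finally, $nT/10^5\ge c_0\sqrt{nk\Delta\kappa}$ for an absolute constant $c_0>0$. ∎
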